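# Sharp Fluctuation Bounds for General Viscosity Approximations of Nonexpansive Semigroups in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

We determine how many times implicit viscosity approximations of a nonexpansive semigroup in a Hilbert space can move by more than $\varepsilon$, in the worst case over data obeying a fixed a priori bound. The viscosity operator is $L$-Lipschitzian and $\phi$-strongly monotone, with $\phi$ convex and $\sup\phi(r)/r<L$. The parameters satisfy a monotonicity condition and a polynomial decay condition. If $\phi(r)=o(r)$ and $\phi$ is doubling at $0$, the number is
$$\exp\Big((\pi L+o(1))\int_{\varepsilon/\sqrt2}^1\frac{dr}{\phi(r)}\Big).$$
If $\phi(r)=\mu r$ and the decay is fast enough, its exact order is $\varepsilon^{-\pi/\arcsin(\mu/L)}$. The results hold for the process built on integral means and, when a modulus of continuity in time is prescribed, for the process built on single values of the semigroup.

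## 1. Introduction

Let $H$ be a real Hilbert space. A *nonexpansive semigroup* on $H$ is a family $\Gamma=\{T(s):s\ge0\}$ of nonexpansive self-mappings with continuous orbits such that $T(0)=I$ and $T(s+t)=T(s)T(t)$. Its set $F(\Gamma)$ of common fixed points is assumed nonempty. Let $A$ be a self-adjoint linear operator such that, for some $\bar\gamma>0$,
$$\bar\gamma\|x\|^2\le\langle Ax,x\rangle\le\|x\|^2,\qquad\forall x\in H.\tag{1.1}$$
The upper bound is only a normalization. Given $\gamma>0$ and $f:H\to H$, we consider the general viscosity processes
$$x_n=(I-\alpha_nA)\frac1{t_n}\int_0^{t_n}T(s)x_n\,ds+\alpha_n\gamma f(x_n),\tag{1.2}$$
$$x_n=(I-\alpha_nA)T(t_n)x_n+\alpha_n\gamma f(x_n).\tag{1.3}$$

For $A=I$, $\gamma=1$ and constant $f$, these are the semigroup versions of Browder's scheme [3] due to Shioji and Takahashi [20] and to Suzuki [21]. Moudafi [18] replaced the constant by a contraction, Marino and Xu [17] introduced $A$, and S. Li et al. [15] studied (1.2) with a contraction.

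X. Li, Huang and Kim [16] allowed $f$ to be a Lipschitzian pseudocontraction if $\gamma<\bar\gamma$, and a Lipschitzian $\phi$-strong pseudocontraction even at the critical value $\gamma=\bar\gamma$. After renaming $\phi$, each of these hypotheses takes the form
$$\gamma\langle f(x)-f(y),x-y\rangle\le\bar\gamma\|x-y\|^2-\phi(\|x-y\|)\|x-y\|.\tag{1.4}$$
The *viscosity operator* $B=A-\gamma f$ is then $\phi$-strongly monotone. Under suitable conditions on the parameters, [16] proves that both processes converge strongly to the point $x^*\in F(\Gamma)$ with $\langle Bx^*,p-x^*\rangle\ge0$ for all $p\in F(\Gamma)$. For (1.3), it assumes that $T(s)\to I$ uniformly on bounded sets as $s\to0$.

These theorems give the same conclusion for every kind of viscosity, so they do not tell us what is lost as the hypothesis on $f$ is weakened. Uniform rates of convergence cannot tell us either, because none exist (see [19] for noncomputability results). The usual substitute in ergodic theory [1, 9] is to count fluctuations. Let $N_\varepsilon(x_n)$ be the supremum of all $k$ for which there are indices
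$$i_1<j_1\le i_2<j_2\le\dots\le i_k<j_k\quad\text{with}\quad\|x_{i_l}-x_{j_l}\|>\varepsilon\quad(1\le l\le k).$$
A bound on $N_\varepsilon$ is stronger information than a rate of metastability [12].

For Browder's scheme with a constant anchor and decreasing $\alpha_n$, Halpern's argument [8] gives $N_\varepsilon=O(\varepsilon^{-2})$; see Kohlenbach [10]. For nonconstant viscosities, rates of metastability were obtained by Körnlein [13], Kohlenbach and Pinto [11], and Firmino and Leuştean [6]. The closest of these to our subject is [11], which treats contractions and Rakotch mappings in general hyperbolic spaces. For a fixed contraction in a Hilbert space, its recursion combined with [10] iterates the counterfunction $\exp(O(\log^2(1/\varepsilon)))$ times. We know of no earlier polynomial bound for general contractions, and of no lower bound of order greater than $\varepsilon^{-2}$ in Hilbert spaces.

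This paper finds the true size of $N_\varepsilon$. Let $B$ be $L$-Lipschitzian. Under the assumptions on $\phi$, the data and the parameters listed at the start of Section 2, the worst case is as follows.

(i) If $\phi(r)=o(r)$ and $\phi$ is doubling at $0$, then $\log N_\varepsilon\sim\pi L\int_{\varepsilon/\sqrt2}^1dr/\phi(r)$ (Theorem 3.1). This case arises at $\gamma=\bar\gamma$. For $\phi(r)=r^2$ near $0$, the count is $\exp((\sqrt2\pi L+o(1))/\varepsilon)$.

(ii) If $\phi(r)=\mu r$ and the parameters decay fast enough, then $N_\varepsilon\asymp\varepsilon^{-\pi/\arcsin(\mu/L)}$ (Theorem 3.2).

(iii) For Moudafi's implicit method with a $\kappa$-contraction on a bounded convex set, $0<\kappa<1$, and any sequence $\alpha_n\downarrow0$, we have $N_\varepsilon\asymp\varepsilon^{-\pi/\arccos\kappa}$ (Corollary 3.4).

When $B$ is not a gradient, Halpern's argument has no energy to telescope. What survives of it is a one-sided inequality between any two approximants, which we test against one-sided convolution kernels. This device is in the spirit of the multipliers of Zames and Falb [22]. The exponential growth in (i) reflects the logarithmic growth of the triangular projection [14].

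## 2. Preliminaries

Throughout, $\phi:[0,\infty)\to[0,\infty)$ is convex, $\phi(0)=0$, and $\phi(r)>0$ for $r>0$. Convexity costs little. If (1.4) holds with any positive $\phi$, cutting segments into pieces of length $\rho$ shows that it holds with the convex function $\tilde\phi(r)=\sup_{\rho>0}(r-\rho)_+\phi(\rho)/\rho$, and $\tilde\phi(2r)\ge\phi(r)$.

Put $\psi(s)=\sqrt s\,\phi(\sqrt s)$. Its right derivative $\psi'(r^2)=\frac12(\phi(r)/r+\phi'(r))$ is nondecreasing, so $\psi$ is convex. By (1.1) and (1.4),
$$\langle Bx-By,x-y\rangle\ge\psi(\|x-y\|^2).\tag{2.1}$$

Fix $K>0$ and $L>\mu_0:=\sup_{r>0}\phi(r)/r$. A *problem* consists of $H,\Gamma,A,\gamma,f$ satisfying (1.1) and (1.4), such that $B$ is $L$-Lipschitzian and $\|Bp\|\le K$ for some $p\in F(\Gamma)$. Put $R=\phi^{-1}(K)$ and $K_1=K+LR$.

Fix also one of the two processes, and parameters $\alpha_n\in(0,1/2]$ and $t_n>0$. For (1.2), put $\delta_n=\alpha_n$ and $\lambda_n=t_n/(2\alpha_n)$. For (1.3), assume $t_n\le1$ and fix a concave nondecreasing function $\omega$ on $[0,1]$ with $\omega(0)=0<\omega(1)$. In this case we admit only problems for which
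$$\|T(s)x-x\|\le\omega(s),\qquad\|x-p\|\le R,\quad0\le s\le1,\tag{2.2}$$
and we put $\delta_n=\alpha_n+\omega(t_n)$ and $\lambda_n=t_n/\alpha_n$. In both cases we assume that
$$\lambda_n\text{ is nondecreasing},\qquad\lambda_n\to\infty,\qquad\delta_n=O(n^{-b})\text{ for some }b>0.\tag{2.3}$$
For example, (2.3) holds with $b=1$ for (1.2) with $\alpha_n=1/(n+1)$, $t_n=n$, and for (1.3) with $\alpha_n=(n+1)^{-2}$, $t_n=1/n$, $\omega(s)=s$.

Our object of study is
$$\mathcal N(\varepsilon)=\sup\{N_\varepsilon(x_n):\text{all problems}\}.$$

**Lemma 2.1** (see [2, Chapters III and IV]). *Every nonexpansive semigroup on $H$ is generated by a maximal monotone operator $M$ with $M^{-1}0=F(\Gamma)$. For $m\in Mv$, $x\in H$ and $s\ge0$,*
$$\tfrac12\|T(s)x-v\|^2\le\tfrac12\|x-v\|^2-\int_0^s\langle m,T(r)x-v\rangle\,dr.\tag{2.4}$$
*Conversely, every Lipschitzian monotone $M:H\to H$ generates a nonexpansive semigroup, and $\|T(s)x-x\|\le s\|Mx\|$.*

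We call $z_0,\dots,z_{N-1}\in H$ a *chain* for $B$ if
$$\langle Bz_i,z_j-z_i\rangle\ge0\qquad(i<j).$$
Repeated points are allowed. It is a *$(D,E)$-chain* if its diameter is at most $D$ and $D\max_i\|Bz_i\|\le E$. If a chain has $n$ fluctuations of size greater than $\varepsilon$, their endpoints form a chain with
$$N=2n,\qquad\|z_{2j+1}-z_{2j}\|>\varepsilon\quad(0\le j<n).\tag{2.5}$$

**Lemma 2.2.** *For every problem, the points $x_n$ and the solutions $v_\lambda$ of $0\in Bv+\lambda Mv$, $\lambda>0$, exist, are unique, and lie within distance $R$ of $p$. Every initial segment of $(v_{\lambda_n})$ is a $(2R,2RK_1)$-chain, and*
$$\psi(\|x_n-v_{\lambda_n}\|^2)\le(4K_1R+2K_1^2+K_1)\,\delta_n.\tag{2.6}$$

*Proof.* Drop the index $n$, and let $U$ be the mean in (1.2) or the mapping $T(t)$ in (1.3). Since $\|I-\alpha A\|\le1-\alpha\bar\gamma$, the continuous operator $\alpha^{-1}(I-(I-\alpha A)U)-\gamma f$ satisfies (2.1). So does the maximal monotone operator $B+\lambda M$, and both take the value $Bp$ at $p$. Being coercive, each has a unique zero, at a distance $r$ from $p$ with $\phi(r)\le K$. In particular, $\|Bx\|\le K_1$ and $\|Bv_\lambda\|\le K_1$.

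Let $\lambda<\lambda'$ and $d=v_{\lambda'}-v_\lambda$. The monotonicity of $M$, and then of $B$, gives
$$\langle Bv_\lambda,d\rangle/\lambda\ge\langle Bv_{\lambda'},d\rangle/\lambda'\ge\langle Bv_\lambda,d\rangle/\lambda'.$$
Hence $\langle Bv_\lambda,d\rangle\ge0$, which is the chain property.

The equation for $x$ reads $Ux-x=\alpha Bx+\alpha A(Ux-x)$. Thus $Ux-x=\alpha(Bx+e)$ with $\|e\|\le2\alpha K_1$. Put $v=v_{\lambda_n}$ and $h(s)=T(s)x-x$. By (2.4) with $m=-Bv/\lambda$,
$$\tfrac12\|h(s)\|^2+\langle h(s),x-v\rangle\le\frac s\lambda\langle Bv,x-v\rangle+\frac{K_1}\lambda\int_0^s\|h(r)\|\,dr.$$
For (1.3), take $s=t$ to obtain $\langle Bx-Bv,x-v\rangle\le4\alpha K_1R+K_1\omega(t)$. For (1.2), average over $s\in[0,t]$ and put $V^2=t^{-1}\int_0^t\|h\|^2$. This yields
$$\alpha\langle Bx+e-Bv,x-v\rangle\le2\alpha K_1V-\tfrac12V^2\le2\alpha^2K_1^2.$$
In both cases (2.6) follows from (2.1). $\square$

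By (2.3) and (2.6), there is a constant $C_1$, independent of the problem, such that for $0<\eta<1/2$,
$$N_\varepsilon(x_n)\le C_1\psi(\eta^2\varepsilon^2)^{-1/b}+N_{(1-2\eta)\varepsilon}(v_{\lambda_n}).\tag{2.7}$$
Indeed, the first term bounds the last index at which $\|x_n-v_{\lambda_n}\|>\eta\varepsilon$. Conversely, every chain can be followed by the process.

**Lemma 2.3.** *Let $\dim H<\infty$, and let $B$ be $L$-Lipschitzian and satisfy (2.1). Let $z_0,\dots,z_{N-1}$ be a chain with $\|Bz_{N-1}\|\le K$, and let $P_k$ be the projection onto $F_k=\operatorname{conv}\{z_k,\dots,z_{N-1}\}$. Given any sequence $\lambda_n\to\infty$ and any $\eta>0$, there are indices $1/\eta<n_0<\dots<n_{N-1}$ and weights $a_k>0$ with $\sum a_k<\eta$ such that*
$$M=\sum_ka_k(I-P_k)$$
*has the single zero $z_{N-1}$ and $\|v_{\lambda_{n_k}}-z_k\|<\eta$ for all $k$. Consequently, $\mathcal N(\varepsilon)\ge N_\varepsilon(z_k)$.*

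*Proof.* If $j\le k$, then $z_k\in F_j$, so $\langle x-P_jx,x-z_k\rangle\ge\operatorname{dist}(x,F_j)^2$ for all $x$. Taking $k=N-1$ identifies the zero of $M$.

Let $D$ be the diameter of the chain. Put $v=v_\lambda$, $r=\|v-z_k\|\le R+D$ and $d=\operatorname{dist}(v,F_k)$. For $j>k$, the monotonicity of $I-P_j$ gives $\langle v-P_jv,v-z_k\rangle\ge-Dr$. The chain property gives $\langle Bz_k,P_kv-z_k\rangle\ge0$. Therefore
$$0=\langle Bv+\lambda Mv,v-z_k\rangle\ge r\phi(r)-\|Bz_k\|d+\lambda a_kd^2-\lambda Dr\sum_{j>k}a_j.$$
With $a_j=h/\lambda_{n_j}$ and $\lambda=\lambda_{n_k}$, we obtain
$$r\phi(r)\le\frac{\|Bz_k\|^2}{4h}+hD(R+D)\sum_{j>k}\frac{\lambda_{n_k}}{\lambda_{n_j}}.$$
Choose $h$ large, and then choose $n_0,n_1,\dots$ successively large enough.

For the last assertion, take $A=I$, $\gamma=\bar\gamma=1$, $f=I-B$, and the semigroup generated by $M$. For small $\eta$, (2.2) holds because $\|T(s)x-x\|\le s\eta R\le s\omega(1)\le\omega(s)$. By (2.6), $x_{n_k}$ is as close to $z_k$ as we please. $\square$

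The next lemma is an extension theorem of the kind proved by Grünbaum and Zarantonello [7]. We include a proof of the form we need.

**Lemma 2.4.** *Let $\Omega:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, with $\Omega(0)=0$. Let $q$ map a finite subset of a Euclidean space $X$ into $X$, with $\|qx-qy\|^2\le\Omega(\|x-y\|^2)$. Then $q$ extends to $X$ with the same inequality.*

*Proof.* If $Z,Z'$ are independent copies of a finitely valued random point and $x\in X$, then
$$\mathbb E\,\Omega(\|Z-Z'\|^2)\le2\,\mathbb E\,\Omega(\|Z-x\|^2).\tag{2.8}$$
By piecewise linear approximation, it suffices to check this for $\Omega(s)=\min(s,c)$. Let $\mathcal A$ and $\mathcal A'$ be the events $\|Z-x\|^2\le c$ and $\|Z'-x\|^2\le c$. Their intersection contributes at most $2\mathbb E[\|Z-x\|^21_{\mathcal A}]$ to the left side, and its complement at most $2c\,\mathbb P(\mathcal A^c)$. This proves (2.8).

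To extend $q$ from the points $x_j$ to one more point $x$, minimize $\max_j\{\|y-qx_j\|^2-\Omega(\|x-x_j\|^2)\}$ over $y$. The minimizer is a convex combination $\sum p_jqx_j$ over the active indices. Hence the minimum equals
$$\tfrac12\sum p_ip_j\|qx_i-qx_j\|^2-\sum p_j\Omega(\|x-x_j\|^2),$$
which is nonpositive by (2.8). Continue along a dense sequence and extend by continuity. $\square$

The following is a Lipschitzian form of the transportation formula for monotone operators [4].

**Lemma 2.5.** *If $B:H\to H$ is monotone and $L$-Lipschitzian, and $Z$ is a finitely valued random point, then*
$$\|\mathbb E\,BZ-B\,\mathbb EZ\|^2\le4L\big(\mathbb E\langle BZ,Z\rangle-\langle\mathbb E\,BZ,\mathbb EZ\rangle\big).$$

*Proof.* Let $V$ be the expression in parentheses. Put $r=\mathbb E\,BZ-B\,\mathbb EZ$ and $x=\mathbb EZ+r/(2L)$. Then
$$0\le\mathbb E\langle BZ-Bx,Z-x\rangle=V-\frac1{2L}\langle r+B\,\mathbb EZ-Bx,r\rangle\le V-\frac{\|r\|^2}{4L}.\qquad\square$$

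Finally, we record the Fourier form of the chain property. Given a $(D,E)$-chain, let $z(t)$ be the $N$-periodic function equal to $z_j$ on $[j,j+1)$, and let $y(t)=Bz(t)$. Write $\operatorname{av}$ for the mean over a period in $t$. Let $\hat z_\xi,\hat y_\xi$, $\xi\in(2\pi/N)\mathbb Z$, be the Fourier coefficients, which lie in the complexification of $H$. Put $c_\xi=\langle\hat z_\xi,\hat y_\xi\rangle$. For $s\ge0$,
$$\operatorname{Re}\sum_\xi(1-e^{i\xi s})c_\xi=\operatorname{av}\langle y(t),z(t)-z(t+s)\rangle\le E\min(1,s/N),\tag{2.9}$$
because the integrand is nonpositive for $0\le t<N-s$ and is always at most $E$.

## 3. Main Results

We begin with degenerate moduli. Put
$$\Phi(\varepsilon)=\pi L\int_\varepsilon^1\frac{dr}{\phi(r)}.$$
We say that $\phi$ is *doubling at $0$* if $\limsup_{r\to0}\phi(2r)/\phi(r)<\infty$.

**Theorem 3.1.** *Under the assumptions of Section 2, suppose that $\phi(r)/r\to0$ as $r\to0$. Then, as $\varepsilon\to0$,*
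$$(1-o(1))\,\Phi(\varepsilon)\le\log\mathcal N(\varepsilon)\le(1+o(1))\,\Phi(\varepsilon/4).\tag{3.1}$$
*If moreover $\phi$ is doubling at $0$, then*
$$\log\mathcal N(\varepsilon)\sim\pi L\int_{\varepsilon/\sqrt2}^1\frac{dr}{\phi(r)}.\tag{3.2}$$

*Proof.* We use the function $k(\ell)=(1+e^{-2\ell})^{-1}$, whose derivative $k'=\frac12\operatorname{sech}^2$ is a probability density. We also use $\int_{\mathbb R}\operatorname{sech}=\pi$ and the identity
$$\frac1{1-ie^\ell}=1-k(\ell)+\frac i2\operatorname{sech}\ell.\tag{3.3}$$

**Step 1. Chains are short.** Let $\eta>0$ be smaller than a suitable absolute constant, and put $r_0=(1-\eta)\varepsilon/\sqrt2$. We show that every $(D,E)$-chain with (2.5) satisfies
$$\log N\le(1+O(\eta))\,\pi L\int_{r_0}^D\frac{dr}{\phi(r)}+C_\eta\Big(1+\log^+\frac E{\psi(r_0^2)}\Big).\tag{3.4}$$
In this step the constants in $O(\cdot)$ are absolute, and $C_\eta$ depends only on $\eta$.

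For $\ell\in\mathbb R$, let $s$ be exponentially distributed with mean $\tau=e^\ell$, so that $\mathbb Ee^{i\xi s}=(1-i\tau\xi)^{-1}$. Write $k_\xi=k(\ell+\log|\xi|)=\tau^2\xi^2/(1+\tau^2\xi^2)$. Summing over $\xi\ne0$, define
$$G(\ell)=2\sum k_\xi\|\hat z_\xi\|^2,\qquad S(\ell)=\frac2{L^2}\sum k_\xi\|\hat y_\xi\|^2,\qquad Q(\ell)=2\sum k_\xi\operatorname{Re}c_\xi.$$
The functions $G$ and $S$ are nondecreasing, and
$$G=\mathbb E\operatorname{av}\|z(t+s)-z(t)\|^2,\qquad Q=\mathbb E\operatorname{av}\langle y(t+s)-y(t),z(t+s)-z(t)\rangle.$$
Thus $G\le D^2$, and (2.1) with Jensen's inequality gives $\psi(G)\le Q$. Take expectations in (2.9), and use (3.3) and $|c_\xi|\le\frac L2(\|\hat z_\xi\|^2+L^{-2}\|\hat y_\xi\|^2)$. This gives
$$Q(\ell)\le\frac L2\sum\operatorname{sech}(\ell+\log|\xi|)\big(\|\hat z_\xi\|^2+L^{-2}\|\hat y_\xi\|^2\big)+2E\min(1,e^\ell/N).\tag{3.5}$$

Next we localize the Lipschitz condition to a band of frequencies. Put $z^\ell(t)=\mathbb Ez(t+s)$ and $y^\ell(t)=\mathbb Ey(t+s)$. Lemma 2.5 and Parseval's identity give
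$$\operatorname{av}\|y^\ell-Bz^\ell\|^2\le4L\operatorname{av}\big(\langle y,z\rangle-\langle y^\ell,z^\ell\rangle\big)=2LQ(\ell).\tag{3.6}$$
Let $d=\eta^{-2}$ and $\tau'=e^d\tau$. Write $\Delta G=G(\ell+d)-G(\ell)$, and define $\Delta S$ likewise. From
$$\Big|\frac1{1-i\tau\xi}-\frac1{1-i\tau'\xi}\Big|^2=\tanh\frac d2\,\Big(\frac1{1+\tau^2\xi^2}-\frac1{1+\tau'^2\xi^2}\Big)$$
we get
$$\operatorname{av}\|z^{\ell+d}-z^\ell\|^2=\tfrac12\tanh(d/2)\,\Delta G,\qquad\operatorname{av}\|y^{\ell+d}-y^\ell\|^2=\tfrac12L^2\tanh(d/2)\,\Delta S.$$
Now use $\|Bz^{\ell+d}-Bz^\ell\|\le L\|z^{\ell+d}-z^\ell\|$, (3.6), the triangle inequality, and $\tanh(d/2)\ge1/2$. We obtain
$$\Delta S\le(1+\eta)\Delta G+\frac{32}{\eta L}\big(Q(\ell)+Q(\ell+d)\big).\tag{3.7}$$

Let $\beta=\eta^3$, and let a bar denote convolution in $\ell$ with the density $\varrho(\ell)=\frac\beta2e^{-\beta|\ell|}$. For every bounded $U\ge0$ we have $\bar U(\ell+x)\le e^{\beta|x|}\bar U(\ell)$. Convolve (3.7) with $\varrho$ and apply this inequality to $U=G',S',Q$. Since $\beta d=\eta$, division by $d$ yields
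$$\bar S'\le(1+O(\eta))\bar G'+O(\eta)\bar Q/L.\tag{3.8}$$
Similarly, $\varrho*\operatorname{sech}\le(\pi+O(\beta))\varrho$ and $\varrho*k'\ge(1-O(\beta))\varrho$. Convolving (3.5), and using $\min(1,x)\le x^{\beta/2}$, we therefore find
$$\bar Q\le(1+O(\eta))\frac{\pi L}4(\bar G'+\bar S')+3E(e^\ell/N)^{\beta/2}.$$
Insert (3.8), absorb the term $O(\eta)\bar Q$, and apply Jensen's inequality once more. The result is the differential inequality
$$\psi(\bar G)\le\bar Q\le(1+O(\eta))\frac{\pi L}2\,\bar G'+6E(e^\ell/N)^{\beta/2}.\tag{3.9}$$

The fluctuations supply its initial value. Let $J=\bigcup_j[2j,2j+1)$, and consider the seminorm $|u|_J=(\operatorname{av}1_J(t)\|u(t+1)-u(t)\|^2)^{1/2}$. By (2.5), $|z|_J\ge\varepsilon/\sqrt2$. Since $J$ and $J+1$ are disjoint,
$$|z-z^\ell|_J^2\le2\operatorname{av}\|z-z^\ell\|^2=G(\ell).$$
Also
$$|z^\ell|_J^2\le\sum\frac{\xi^2\|\hat z_\xi\|^2}{1+\tau^2\xi^2}\le\tau^{-2}G(\ell).$$
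Hence $G(\ell)\ge\frac12\varepsilon^2(1+e^{-\ell})^{-2}$ for all $\ell$. It follows that $\bar G(\ell_0)\ge r_0^2$ for some $\ell_0$ depending only on $\eta$.

Put
$$\ell_1=\log N-\frac2\beta\log^+\frac{6E}{\eta\psi(r_0^2)}.$$
For $\ell_0\le\ell\le\ell_1$, the last term of (3.9) is at most $\eta\psi(\bar G)$. Dividing by $\psi(\bar G)$ and integrating gives
$$\ell_1-\ell_0\le(1+O(\eta))\frac{\pi L}2\int_{r_0^2}^{D^2}\frac{ds}{\psi(s)}=(1+O(\eta))\,\pi L\int_{r_0}^D\frac{dr}{\phi(r)}.$$
This proves (3.4).

**Step 2. Construction of long chains.** Assume first that $\phi$ is doubling at $0$. Fix $\mu_1\in(\mu_0,L)$ and $0<\eta<1/40$ with $\mu_1+3\eta L\le L$, and put $L_1=(1-4\eta)L$. Choose new numbers $d>0$ and $0<\beta\le\eta^2/4$ such that
$$\int_{-d}^de^{-\beta|x|}\operatorname{sech}x\,dx\ge(1-\eta)\pi,\qquad\int_{\mathbb R}e^{\beta|x|}k'(x)\,dx\le1+\eta.\tag{3.10}$$
Since $\psi'(0+)=0$, there is $r_2>0$ with $\psi'\le\beta L$ on $[0,r_2^2]$. Choose $0<\rho\le K/L$ with $2\rho\le(1-\mu_0/\mu_1)r_2$, and put $r_1=\rho e^{-1/\eta}$ and $s_1=r_1^2/4$. Choose $\Lambda$ with $\Lambda\psi(s)\sin\eta\ge\psi(2s)$ for all small $s$. None of these constants depends on $\varepsilon$.

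Put $s_0=(1+\eta)^2\varepsilon^2/2$ and $m_0=\psi(s_0)/s_0$. Then $m_0\to0$ as $\varepsilon\to0$, and we take $\varepsilon$ small from now on.

*The points.* Let $u$ solve
$$u'=\frac{2(1+8\eta)}{\pi L}\psi(u),\qquad u(0)=s_0,$$
up to the time $\ell_*$ at which $u=s_1$, and extend $u$ continuously by constants to $\mathbb R$. Then $\log\psi(u)$ is $\beta$-Lipschitzian on $\mathbb R$, and
$$\ell_*=\frac{\pi L}{1+8\eta}\int_{\sqrt{s_0}}^{\sqrt{s_1}}\frac{dr}{\phi(r)}.\tag{3.11}$$

Let $H_1$ be the complex $L^2$ space of the measure $\frac12u'(\sigma)e^{-x}\,d\sigma\,dx$ on $(0,\ell_*)\times(0,\infty)$. Complex spaces are regarded as real ones by taking the real part of the inner product. Let $m$ be multiplication by $\psi'(u(\sigma))$, so that $0\le m\le\beta L$. For $1\le j\le n:=\lfloor e^{\ell_*-2d}\rfloor$, put
$$w_j(\sigma,x)=\exp(ije^{d-\sigma}x).$$
For $j<l$, the number $\ell=d+\log(l-j)$ lies in $[d,\ell_*-d]$. By (3.3) and integration by parts,
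$$\begin{aligned}
\|w_l-w_j\|^2&=(k'*u)(\ell)-s_0,\\
\langle m(w_l-w_j),w_l-w_j\rangle&=-2\langle mw_j,w_l-w_j\rangle=(k'*\psi(u))(\ell)-\psi(s_0),\\
\langle iw_j,w_l-w_j\rangle&=\tfrac14(\operatorname{sech}*u')(\ell).
\end{aligned}\tag{3.12}$$

Let $e_1,\dots,e_n$ be the standard basis of $\mathbb C^n$, and put $a=\sqrt{s_0/2}$ and $\zeta=e^{i(\pi-\eta)}$. In $H_1\oplus\mathbb C^n$ define points $z_j,z_j'$ and associated values $q_j,q_j'$ by
$$\begin{aligned}
z_j&=(w_j,\ ae_j),&q_j&=(mw_j,\ m_0(1-i\Lambda)ae_j),\\
z_j'&=(w_j,\ a\zeta e_j),&q_j'&=(mw_j,\ m_0(1+i\Lambda)a\zeta e_j).
\end{aligned}$$
All the points have norm $\sqrt{s_1/2}<r_1/2$. We may assume $2m_0(1+\Lambda^2)\le\beta L$. We claim that the differences $\Delta z,\Delta q$ belonging to any two points satisfy
$$\langle\Delta q,\Delta z\rangle\ge\psi(\|\Delta z\|^2),\qquad\|\Delta q\|^2\le\beta L\langle\Delta q,\Delta z\rangle.\tag{3.13}$$

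For points with different indices, (3.12) gives $\|\Delta z\|^2=(k'*u)(\ell)$ and $\langle\Delta q,\Delta z\rangle=(k'*\psi(u))(\ell)$. The first inequality is then Jensen's. The second follows from $0\le m\le\beta L$ and $2a^2m_0^2(1+\Lambda^2)\le\beta L\psi(s_0)$.

For the pair $z_j,z_j'$, we have
$$\varepsilon^2<\|\Delta z\|^2=s_0(1+\cos\eta)\le2s_0,\qquad\langle\Delta q,\Delta z\rangle\ge\Lambda\psi(s_0)\sin\eta\ge\psi(2s_0),$$
and $\|\Delta q\|^2\le2m_0(1+\Lambda^2)\psi(s_0)\le\beta L\psi(s_0)$. So (3.13) holds here too.

*The operator.* Let $H$ be the complex span of the points and their values, which is finite-dimensional. Let $\psi_1$ equal $\psi$ on $[0,r_2^2]$ and continue affinely with slope $\beta L$. The function $\Omega(s)=\frac14(\eta L)^2s-\eta L\psi_1(s)$ is concave and nondecreasing. By (3.13) and $\beta\le\eta^2/4$,
$$\big\|(1+\eta)\Delta q-\tfrac12\eta L\,\Delta z\big\|^2\le\Omega(\|\Delta z\|^2).$$
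Extend $z\mapsto(1+\eta)q-\frac12\eta Lz$ by Lemma 2.4 and add $\frac12\eta LI$. We obtain $B_0:H\to H$ taking the values $(1+\eta)q_j$ and $(1+\eta)q_j'$ at our points, such that
$$\langle B_0x-B_0y,x-y\rangle\ge\psi_1(\|x-y\|^2)+\frac{\|B_0x-B_0y\|^2}{\eta L}.$$
In particular, $B_0$ is monotone and $\eta L$-Lipschitzian.

Let $\Pi_r$ be the projection onto the ball of radius $r$ about $0$. Put $\chi(r)=\min\{1,(1-\eta\log(r/r_1))_+\}$, which equals $1$ for $r\le r_1$ and vanishes for $r\ge\rho$. Define
$$B_1x=iL_1\chi(\|x\|)x+2\eta L(x-\Pi_{r_1/2}x),\qquad B_2x=\mu_1(x-\Pi_\rho x),\qquad B=B_0+B_1+B_2.$$

The mappings $B_1$ and $B_2$ are continuous, and smooth off three spheres. The derivative of $x\mapsto iL_1\chi(\|x\|)x$ is a skew operator of norm at most $L_1$ plus an error of norm at most $\eta L$. The error vanishes unless $r_1<\|x\|<\rho$, and there the derivative of $I-\Pi_{r_1/2}$ is at least $\frac12I$. So $B_1$ is monotone. The derivative of $B_1+B_2$ has norm at most $L_1+3\eta L$ for $\|x\|<\rho$, and at most $2\eta L+\mu_1$ for $\|x\|>\rho$. Hence $B$ is $L$-Lipschitzian.

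Inequality (2.1) holds for $r=\|x-y\|\le r_2$ because of $B_0$. It holds for $r>r_2$ because
$$\langle B_2x-B_2y,x-y\rangle\ge\mu_1r(r-2\rho)\ge\mu_0r^2.$$
At each of our points, $Bz=(1+\eta)q+iL_1z$, so $\|Bz\|\le L\|z\|\le K$.

*The chain property.* Order the points as $z_1,z_1',z_2,z_2',\dots$. If $z$ has index $j$ and $\tilde z$ has index $l>j$, then (3.12) and (3.10) give
$$\begin{aligned}
\langle Bz,\tilde z-z\rangle&=\frac{L_1}4(\operatorname{sech}*u')(\ell)-\frac{1+\eta}2(k'*\psi(u))(\ell)\\
&\ge\frac{\psi(u(\ell))}2\big[(1-4\eta)(1-\eta)(1+8\eta)-(1+\eta)^2\big]\ge0.
\end{aligned}$$
Within a pair,
$$\langle Bz_j,z_j'-z_j\rangle=a^2\big[(L_1-(1+\eta)m_0\Lambda)\sin\eta-(1+\eta)m_0(1+\cos\eta)\big],$$
which is positive for small $\varepsilon$. We have a chain with $n$ fluctuations. By Lemma 2.3 and (3.11),
$$\log\mathcal N(\varepsilon)\ge\frac{\Phi((1+\eta)\varepsilon/\sqrt2)}{1+8\eta}-O(1),\tag{3.14}$$
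where $O(1)$ may depend on $\eta$ but not on $\varepsilon$.

If $\phi$ is not assumed doubling, take $s_0=\varepsilon^2$ and $\Lambda=0$, and discard the points $z_j'$. Doubling was used only within pairs, so the construction is still valid. Consecutive points satisfy $\|\Delta z\|^2=(k'*u)(d)>\varepsilon^2$. Hence $\log\mathcal N(\varepsilon)\ge\Phi(\varepsilon)/(1+8\eta)-O(1)$, and letting $\eta\to0$ proves the lower bound in (3.1).

**Step 3. Conclusion.** Since $\phi(r)=o(r)$, we have $\log(1/r)=o(\Phi(r))$. For fixed $c>1$ and small $r$ we also have $\Phi(r)\ge\pi L(c-1)r/\phi(cr)$. Together these give
$$\log\frac1{\psi(c^2r^2)}=2\log\frac1{cr}+\log\frac{cr}{\phi(cr)}=o(\Phi(r)).\tag{3.15}$$
Apply (2.7) with $\eta=0.3$. Then apply (3.4) to fluctuations of size $0.4\varepsilon$, with an arbitrarily small $\eta$, so that $r_0>0.26\varepsilon$. By (3.15), the logarithmic terms are $o(\Phi(\varepsilon/4))$. This proves the upper bound in (3.1).

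If $\phi$ is doubling at $0$, then $\log(1/\psi(r^2))=O(\log(1/r))$. Moreover, the bound $\Phi(r)\ge\pi Lr/\phi(2r)$ shows that $\Phi((1\pm\eta)r)=(1+O(\eta))\Phi(r)$ for small $r$, with a constant depending only on $\phi$. So (2.7), (3.4) and (3.14), all with a small $\eta$, show that $\log\mathcal N(\varepsilon)/\Phi(\varepsilon/\sqrt2)=1+O(\eta)+o(1)$. Letting $\eta\to0$ gives (3.2). $\square$

We turn to linear moduli. They include the case of a pseudocontraction with $\gamma<\bar\gamma$, where $\mu=\bar\gamma-\gamma$. Here we find the exact order of $\mathcal N(\varepsilon)$ itself.

**Theorem 3.2.** *Under the assumptions of Section 2, let $\phi(r)=\mu r$ with $0<\mu<L$, and put $\theta=\arcsin(\mu/L)$. Suppose that (2.3) holds with $b\ge2\theta/\pi$; in particular, $b=1$ suffices. Then there are constants $c,C>0$ such that, for all small $\varepsilon$,*
$$c\,\varepsilon^{-\pi/\theta}\le\mathcal N(\varepsilon)\le C\,\varepsilon^{-\pi/\theta}.$$

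*Proof.* Put $\nu=2\theta/\pi\in(0,1)$ and $\kappa=\cos\theta$. We first show that if $g$ is a $\kappa$-contraction, then every $(D,E)$-chain for $I-g$ satisfies
$$\sum_{j=0}^{N-2}\|z_{j+1}-z_j\|^2\le\frac{2\pi E}{(1-\kappa)(1-\nu)}\,N^{1-\nu}.\tag{3.16}$$
Only the values of $g$ on the chain will be used.

Write $1-(1-x)^\nu=\sum_{j\ge1}p_jx^j$. Then $p_j>0$, $\sum p_j=1$, and
$$\sum_{j>l}p_j=\prod_{j=1}^l(1-\nu/j)\le(l+1)^{-\nu}.$$
Put $\Psi(\xi)=(1-e^{i\xi})^\nu=\sum p_j(1-e^{ij\xi})$. Multiplying (2.9) at $s=j$ by $p_j$ and summing gives
$$\operatorname{Re}\sum_\xi\Psi(\xi)c_\xi\le\frac EN\sum_{l=0}^{N-1}(l+1)^{-\nu}\le\frac{EN^{-\nu}}{1-\nu}.\tag{3.17}$$

The same binomial expansion shows that $|\Psi(\xi)|=2^{\nu/2}(1-\cos\xi)^{\nu/2}$ is a summable positive combination of the functions $1-\cos^j\xi$, and hence of the functions $1-\cos j\xi$. Let $\hat g_\xi$ be the Fourier coefficients of $g(z(t))$. Summing the inequalities
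$$\operatorname{av}\|g(z(t+j))-g(z(t))\|^2\le\kappa^2\operatorname{av}\|z(t+j)-z(t)\|^2$$
with these weights gives $\sum|\Psi|\,\|\hat g_\xi\|^2\le\kappa^2\sum|\Psi|\,\|\hat z_\xi\|^2$. Since $c_\xi=\|\hat z_\xi\|^2-\langle\hat z_\xi,\hat g_\xi\rangle$, the Cauchy–Schwarz inequality yields
$$\operatorname{Re}\sum\Psi c_\xi\ge\sum(\operatorname{Re}\Psi-\kappa|\Psi|)\|\hat z_\xi\|^2.\tag{3.18}$$

Let $0\le\xi\le\pi$ and $r=|1-e^{i\xi}|\le\min(\xi,2)$. By concavity of the cosine on $[0,\theta]$,
$$\operatorname{Re}\Psi-\kappa|\Psi|=r^\nu\big[\cos(\theta(1-\xi/\pi))-\cos\theta\big]\ge r^\nu(1-\kappa)\frac\xi\pi\ge\frac{1-\kappa}{2\pi}\,r^2.$$
By evenness and periodicity, the resulting inequality holds for all $\xi$. Since $\sum|1-e^{i\xi}|^2\|\hat z_\xi\|^2=\operatorname{av}\|z(t+1)-z(t)\|^2$, (3.17) and (3.18) prove (3.16).

For a problem as in the theorem, expanding the square shows that $I-\mu L^{-2}B$ is a $\kappa$-contraction. Multiplying $B$ by a positive constant does not change its chains. So (2.5) and (3.16) give $N_\varepsilon(v_{\lambda_n})=O(\varepsilon^{-2/\nu})$. For $\eta=1/4$, the first term of (2.7) is $O(\varepsilon^{-2/b})$. As $2/b\le2/\nu=\pi/\theta$, the upper bound follows.

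For the lower bound, let $w_t(\xi)=e^{it\xi}$ in the complex space $H_1=L^2((1,\infty),\xi^{-1-\nu}d\xi)$, and put $\zeta=iLe^{-i\theta}$. Then $|\zeta|=L$ and $\operatorname{Re}\zeta=\mu$. For $0<\tau\le1$, the classical integral
$$\int_0^\infty(1-e^{i\tau\xi})\xi^{-1-\nu}d\xi=c_\nu\tau^\nu e^{-i\theta},\qquad c_\nu>0,$$
becomes purely imaginary when multiplied by $\bar\zeta$. The part of it over $(0,1)$ has modulus at most $\tau/(1-\nu)$. Therefore
$$\langle\zeta w_t,w_{t+\tau}-w_t\rangle\ge-\frac{L\tau}{1-\nu}.$$
A change of variables also gives
$$\|w_{t+\tau}-w_t\|^2\ge2\tau^\nu\int_1^\infty(1-\cos x)x^{-1-\nu}dx.$$

On $H_1\oplus\mathbb C$, put
$$Bx=\zeta x+(0,K/2),\qquad z(t)=\Big(aw_t,\ \frac{2La^2t}{(1-\nu)K}\Big),\quad0\le t\le1.\tag{3.19}$$
The second coordinate contributes at least $a^2L\tau/(1-\nu)$ to $\langle Bz(t),z(t+\tau)-z(t)\rangle$, so this quantity is nonnegative. Fix $a>0$ so small that $\|Bz(1)\|\le K$. The points $z(j/n)$, $0\le j\le n$, form a chain whose steps have length at least $c'n^{-\nu/2}$, with $c'>0$ independent of $n$. Restrict $B$ to the complex span of these points and $(0,1)$, and apply Lemma 2.3. $\square$

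**Remark 3.3.** (1) Theorems 3.1 and 3.2 give sharp quantitative forms of Theorems 3.1, 3.2, 3.6 and 3.8 of [16], for parameters satisfying (2.3). For instance, (3.2) gives
$$\log\mathcal N(\varepsilon)\sim\frac{\pi L}{q-1}\Big(\frac{\sqrt2}\varepsilon\Big)^{q-1}\quad\text{if }\phi(r)=r^q\text{ near }0,\ q>1,$$
$$\log\mathcal N(\varepsilon)\sim\frac{\pi L}2\log^2\frac1\varepsilon\quad\text{if }\phi(r)=\frac r{\log(1/r)}\text{ near }0.$$
By (3.1), $\mathcal N(\varepsilon)$ is superpolynomial whenever $\phi(r)=o(r)$.

(2) The lower bounds are attained with $A=I$ and $\gamma=1$, by gradient flows of convex functions with Lipschitzian gradient. The spaces are finite-dimensional, but their dimension grows as $\varepsilon\to0$. We make no sharpness claim for a fixed dimension.

(3) Let $g:\mathbb N\to\mathbb N$, and put $m_0=1$ and $m_{j+1}=m_j+g(m_j)$. For some $j\le\mathcal N(\varepsilon)$, the terms $x_n$ with $m_j\le n\le m_{j+1}$ lie within $\varepsilon$ of one another. So the upper bounds also give rates of metastability.

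For a single nonexpansive mapping and a contraction, the implicit method needs no rate of decay of the parameters.

**Corollary 3.4.** *Let $C\subset H$ be a nonempty closed convex set of diameter at most $D$, where $D>0$. Let $T:C\to C$ be nonexpansive, and let $f:C\to C$ be a $\kappa$-contraction, $0<\kappa<1$. Put $\nu=\frac2\pi\arccos\kappa$. If $\alpha_n\in(0,1)$ is nonincreasing and $x_n=\alpha_nf(x_n)+(1-\alpha_n)Tx_n$, then*
$$N_\varepsilon(x_n)\le\Big(\frac{4\pi D^2}{(1-\kappa)(1-\nu)\varepsilon^2}\Big)^{1/\nu}.$$
*If $\alpha_n\to0$, the supremum of $N_\varepsilon(x_n)$ over all such $H,C,T,f$ has exact order $\varepsilon^{-\pi/\arccos\kappa}$. The same exact order holds for the explicit iteration*
$$u_{n+1}=\alpha_nf(u_n)+(1-\alpha_n)Tu_n,\qquad u_1\in C,\quad\alpha_n=(n+1)^{-1/2}.$$

*Proof.* We have $(I-f)x_n+\lambda_n(I-T)x_n=0$ with $\lambda_n=1/\alpha_n-1$. As in Lemma 2.2, every initial segment of $(x_n)$ is a $(D,D^2)$-chain for $I-f$. The bound follows from (2.5) and (3.16).

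For sharpness, use (3.19) with $\theta=\arccos\kappa$, $L=\sin\theta$ and $K=(1-\kappa)D/2$. Then $|1-\zeta|=\kappa$, so $f=I-B$ is a $\kappa$-contraction. Take $M$ from Lemma 2.3 with $\sum a_k<1$. The mapping $T=I-M$ is a convex combination of $I$ and projections, so it is nonexpansive. Both $f$ and $T$ preserve the ball $C$ of radius $D/2$ about $z(1)$, and $x_n=v_{\lambda_n}$.

For the explicit iteration, $\alpha_nf+(1-\alpha_n)T$ has Lipschitz constant at most $1-(1-\kappa)\alpha_n$. Hence
$$\|x_{n+1}-x_n\|\le\frac{D(\alpha_n-\alpha_{n+1})}{(1-\kappa)\alpha_{n+1}}=O(1/n),$$
$$\|u_{n+1}-x_{n+1}\|\le(1-(1-\kappa)\alpha_n)\|u_n-x_n\|+O(1/n).$$
Induction gives $\|u_n-x_n\|=O(n^{-1/2})$, with a constant depending only on $D$ and $\kappa$. Thus $N_\varepsilon(u_n)\le O(\varepsilon^{-2})+N_{\varepsilon/2}(x_n)$. The lower bound carries over because the indices in Lemma 2.3 can be taken arbitrarily large. $\square$

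Suzuki's convergence theorem [21] for (1.3) with a constant anchor needs no uniform continuity in time. The next example shows that a fluctuation bound for (1.3) can fail without a prescribed modulus as in (2.2).

**Example 3.5.** Let $H=\mathbb C$, $A=I$, $\gamma=1$, $f\equiv1$ and $T(s)x=e^{i\xi s}x$. Then (1.3) gives
$$x_n=\frac{\alpha_n}{1-(1-\alpha_n)e^{i\xi t_n}}.$$
Suppose that the $t_n$ are linearly independent over $\mathbb Q$, and let $N$ be given. By Kronecker's theorem, $\xi$ can be chosen so that $e^{i\xi t_n}$ is arbitrarily close to $(-1)^n$ for all $n\le N$. Then $x_n$ is close to $1$ for even $n$, and close to $\alpha_n/(2-\alpha_n)\le1/3$ for odd $n$. Hence $N_{1/2}(x_n)\ge N-1$, although $B$ is fixed.

**Remark 3.6.** Estimate (3.16) also applies to Galerkin methods. Let $B$ be $L$-Lipschitzian and $\mu$-strongly monotone, $\mu<L$, with zero $u$. Let $X_0\subset X_1\subset\cdots$ be closed subspaces, and let $u_k\in X_k$ satisfy $Bu_k\perp X_k$. Then $u_{N-1},\dots,u_0$ is a chain, and Céa's estimate gives $\|u-u_k\|\le(L/\mu)\|u-u_0\|$. So (3.16) yields
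$$\sum_{k=0}^{N-2}\|u_{k+1}-u_k\|^2\le C(\mu,L)\,N^{1-\frac2\pi\arcsin(\mu/L)}\,\|u-u_0\|^2.$$
This is a counterpart, for nonlinear strongly monotone operators without a potential, of the relaxed quasi-orthogonality that Feischl [5] proved for linear inf-sup stable problems.

## References

[1] J. Avigad and J. Rute, "Oscillation and the mean ergodic theorem for uniformly convex Banach spaces," *Ergodic Theory and Dynamical Systems*, vol. 35, pp. 1009–1027, 2015.

[2] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, Amsterdam, 1973.

[3] F. E. Browder, "Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces," *Archive for Rational Mechanics and Analysis*, vol. 24, pp. 82–90, 1967.

[4] R. S. Burachik, C. A. Sagastizábal, and B. F. Svaiter, "ε-enlargements of maximal monotone operators: theory and applications," in *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, pp. 25–43, Kluwer, Dordrecht, 1999.

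[5] M. Feischl, "Inf-sup stability implies quasi-orthogonality," *Mathematics of Computation*, vol. 91, pp. 2059–2094, 2022.

[6] P. Firmino and L. Leuştean, "Quantitative results on a generalized viscosity approximation method," arXiv:2512.09968, 2025.

[7] F. Grünbaum and E. H. Zarantonello, "On the extension of uniformly continuous mappings," *Michigan Mathematical Journal*, vol. 15, pp. 65–74, 1968.

[8] B. Halpern, "Fixed points of nonexpanding maps," *Bulletin of the American Mathematical Society*, vol. 73, pp. 957–961, 1967.

[9] R. L. Jones, I. V. Ostrovskii, and J. M. Rosenblatt, "Square functions in ergodic theory," *Ergodic Theory and Dynamical Systems*, vol. 16, pp. 267–305, 1996.

[10] U. Kohlenbach, "On quantitative versions of theorems due to F. E. Browder and R. Wittmann," *Advances in Mathematics*, vol. 226, pp. 2764–2795, 2011.

[11] U. Kohlenbach and P. Pinto, "Quantitative translations for viscosity approximation methods in hyperbolic spaces," arXiv:2102.03981, 2021.

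[12] U. Kohlenbach and P. Safarik, "Fluctuations, effective learnability and metastability in analysis," *Annals of Pure and Applied Logic*, vol. 165, pp. 266–304, 2014.

[13] D. Körnlein, "Quantitative strong convergence for the hybrid steepest descent method," arXiv:1610.00517, 2016.

[14] S. Kwapień and A. Pełczyński, "The main triangle projection in matrix spaces and its applications," *Studia Mathematica*, vol. 34, pp. 43–68, 1970.

[15] S. Li, L. Li, and Y. Su, "General iterative methods for a one-parameter nonexpansive semigroup in Hilbert space," *Nonlinear Analysis*, vol. 70, pp. 3065–3071, 2009.

[16] X. Li, N. Huang, and J. K. Kim, "General viscosity approximation methods for common fixed points of nonexpansive semigroups in Hilbert spaces," *Fixed Point Theory and Applications*, vol. 2011, 2011.

[17] G. Marino and H.-K. Xu, "A general iterative method for nonexpansive mappings in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 318, pp. 43–52, 2006.

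[18] A. Moudafi, "Viscosity approximation methods for fixed-points problems," *Journal of Mathematical Analysis and Applications*, vol. 241, pp. 46–55, 2000.

[19] E. Neumann, "Computational problems in metric fixed point theory and their Weihrauch degrees," *Logical Methods in Computer Science*, vol. 11, no. 4, 2015.

[20] N. Shioji and W. Takahashi, "Strong convergence theorems for asymptotically nonexpansive semigroups in Hilbert spaces," *Nonlinear Analysis*, vol. 34, pp. 87–99, 1998.

[21] T. Suzuki, "On strong convergence to common fixed points of nonexpansive semigroups in Hilbert spaces," *Proceedings of the American Mathematical Society*, vol. 131, pp. 2133–2136, 2003.

[22] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM Journal on Control*, vol. 6, pp. 89–108, 1968.
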